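# The guaranteed gain from shrinking the Cholesky factor of a large covariance matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Kullback–Leibler risk is certain to be saved by ridge shrinkage of the Cholesky factor. The data are normal, $p/n\to\gamma\in(0,1)$, and the covariance matrix has condition number at most $\kappa$. The guaranteed gain is the worst-case reduction of risk, divided by $n$; we let $n\to\infty$ and then $\kappa\to\infty$. Even when an oracle chooses every penalizing parameter, the gain is $\kappa^{-1}\exp\{(1+o(1))\sqrt{8\tau\log\kappa}\}$, with an explicit $\tau$. If the residual variances may be estimated freely, averaging two ridge fits in each row raises the gain to order $(\log\kappa)^{-2}$. We find the exact constant for every number of fits and attain it by a hold-out procedure. To leading order, no bounded Lipschitz spectral filter of the row regressions guarantees more than unrestricted averaging.

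**keywords:** covariance estimation, high dimensional, modified Cholesky decomposition, ridge regression, lower bound, condition number.

## 1 Introduction

This paper asks how far the ridge estimator of the Cholesky factor can be improved, first by better tuning and then by better shrinkage. The modified Cholesky decomposition (Pourahmadi, 1999) turns the estimation of a $p\times p$ covariance matrix $\Sigma$ into a sequence of regressions. Huang et al. (2006) penalized their likelihood, and Verzelen (2010) obtained Kullback–Leibler rates for banded and sparse factors.

Chanohara, Nakagawa and Wakaki (CNW below) used ridge regression in each row, with no structural assumption. For fixed $p$ they found the penalizing parameter $\lambda_*$ that minimizes the $n^{-2}$ term of the risk, and computed its gain over the sample covariance matrix $S$. They left the high-dimensional theory open.

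For one regression, the high-dimensional risk of ridge is known (Dobriban and Wager, 2018; Hastie et al., 2022; Bach, 2024). Patil et al. (2024) study the sign of the best penalty, and Dang et al. (2026) improve ridge by self-distillation. These results do not determine the worst case of a Cholesky estimator. One row may admit a gain of only $O(1/\kappa)$, but all the rows come from the same matrix, and they cannot all be that unfavourable.

We solve this joint problem for normal data with $p/n\to\gamma\in(0,1)$ and condition number at most $\kappa$. The guaranteed gain is defined in Section 2. As $\kappa\to\infty$, with $L=\log\kappa$, it is as follows.

| Shrinkage in each row | Guaranteed gain |
|---|---|
| one ridge fit (Theorem 3.1) | $\kappa^{-1}\exp\{(1+o(1))\sqrt{8\tau L}\}$ |
| average of $k\ge2$ ridge fits (Theorem 4.1) | $(c_k+o(1))\,27\{1-(1-\gamma)^{1/3}\}^3L^{-2}$ |
| bounded Lipschitz spectral filter (Theorem 4.2) | $(1+o(1))\,27\{1-(1-\gamma)^{1/3}\}^3L^{-2}$ |

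Here $c_2=0.6476\ldots$ and $c_k\uparrow1$. The first line covers both the variance estimates of CNW and freely chosen variances, with different values of $\tau$. The other lines use freely chosen variances. The upper bounds on the gain apply to every tuning rule, including cross-validation.

The positive results come from a determinant identity that telescopes over the rows. The matching examples are block Toeplitz matrices whose spectrum drifts along the diagonal. Section 3 treats one ridge fit and Section 4 the larger classes. Section 5 gives a tridiagonal example with a transition at $\gamma=2/5$, and Section 6 discusses the scope of the results.

## 2 The modified Cholesky decomposition and the guaranteed gain

In this section, we fix the notation and define the classes of estimators.

### 2.1 The decomposition and the loss

Let the rows of the $n\times p$ matrix $Y$ be independent $N_p(0,\Sigma)$, and let $S=Y'Y/n$. Write $y_{(j)}$ for the $j$th column and $Y_j$ for the first $j$ columns. The leading $j\times j$ blocks of $\Sigma$ and $S$ are $\Sigma_j$ and $S_j$, and $A_j=\Sigma_j^{-1}$.

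Let $\phi_j$ and $\sigma_j^2$ be the coefficient vector and residual variance in the regression of variable $j$ on its predecessors. Then $\Sigma^{-1}=T'D^{-2}T$, where $D^2=\operatorname{diag}(\sigma_j^2)$ and row $j$ of $T$ is $(-\phi_j',1,0,\dots,0)$. Estimates $\hat\phi_j$ and $\hat\sigma_j^2>0$ define $\hat\Sigma$ in the same way.

The loss is $KL(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma\hat\Sigma^{-1})-\log|\Sigma\hat\Sigma^{-1}|-p$. By Lemma 3.3 of CNW,

$$
KL(\Sigma,\hat\Sigma)=\sum_{j=1}^p\Big\{\log r_j+\ell\Big(\frac{\sigma_j^2r_j}{\hat\sigma_j^2}\Big)\Big\},\qquad
r_j=1+\frac{(\hat\phi_j-\phi_j)'\Sigma_{j-1}(\hat\phi_j-\phi_j)}{\sigma_j^2},\tag{2.1}
$$

where $\ell(t)=t-1-\log t\ge0$ and $r_1=1$.

### 2.2 Some classes of estimators

The ridge fit is

$$
\hat\phi_j(\lambda)=(Y_{j-1}'Y_{j-1}+n\lambda I)^{-1}Y_{j-1}'y_{(j)},\qquad0\le\lambda\le\infty .
$$

Thus $n\lambda$ is the parameter of CNW. We consider three classes.

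- $\mathcal P$ is the class of CNW: $\hat\phi_j=\hat\phi_j(\lambda_j)$ and $\hat\sigma_j^2=\|y_{(j)}-Y_{j-1}\hat\phi_j\|^2/n$.
- In $\mathcal E_k$, the variances are arbitrary and $\hat\phi_j=\int\hat\phi_j(\lambda)P_j(d\lambda)$. Here $P_j$ is a probability measure on at most $k$ points, or any probability measure if $k=\infty$.
- In $\mathcal F_M$, the variances are arbitrary and $\hat\phi_j=f_j(S_{j-1})\hat\phi_j(0)$. Here $|f_j|\le M$, and $f_j(t)$ is $M$-Lipschitz in $\log t$.

We have $\mathcal P\subset\mathcal E_1\subset\mathcal E_2\subset\dots\subset\mathcal E_\infty\subset\mathcal F_1$. The class $\mathcal E_2$ includes averages of ridge and least squares, which go back to Liu (1993).

Throughout, $p/n\to\gamma\in(0,1)$. For least squares, $r_j-1$ is distributed as a ratio $\chi^2_{j-1}/\chi^2_{n-j+2}$ of independent variables, and $n\hat\sigma_j^2/\sigma_j^2$ as $\chi^2_{n-j+1}$. Hence the risk without shrinkage, divided by $n$, tends to

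$$
\mathcal R_0=-\int_0^\gamma\log(1-x)\,dx\qquad\text{or}\qquad
\mathcal R_S=\mathcal R_0+\int_0^\gamma\ell\{(1-x)^{-2}\}\,dx .
$$

The first limit holds with the best variances, and the second for $S$. The first is also the limit for the classical triangular minimax estimator (James and Stein, 1961; Krishnamoorthy and Gupta, 1989).

The classes are scale equivariant, so a bound on the condition number can be written as $\Sigma\in\mathcal C_\kappa=\{\kappa^{-1}I\preceq\Sigma\preceq I\}$. The *guaranteed gain* of a class $\mathcal A$ is

$$
\Gamma_\kappa(\mathcal A)=\mathcal R-\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal C_\kappa}\frac1nE\Big[\inf_{\hat\Sigma\in\mathcal A}KL(\Sigma,\hat\Sigma)\Big],
$$

where $\mathcal R=\mathcal R_S$ for $\mathcal P$ and $\mathcal R=\mathcal R_0$ otherwise. The infimum is inside the expectation, so tuning may use both $\Sigma$ and all the data. Our proofs give the same results with $\liminf$.

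We always let $n\to\infty$ first. The terms $o_n(1)$ and $O(1/n)$ refer to this limit and may depend on $\kappa$. Other deterministic asymptotic notation in $L=\log\kappa$ refers to $\kappa\to\infty$.

## 3 The ridge estimator with the best penalizing parameters

In this section, we reduce the risk to a deterministic sum and find the worst case for $\mathcal P$ and $\mathcal E_1$. The lemmas are proved in the Appendix.

### 3.1 Asymptotic properties

Fix a row $j$ and put $x_j=(j-1)/n$. Let $a_i\in[1,\kappa]$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $A_{j-1}$. Put $\theta_i^2=(e_i'\phi_j)^2/(a_i\sigma_j^2)$, so that $\sum_i\theta_i^2\le\kappa$. With $w(t)=t/(1+t)$, define

$$
m_j(\mu)=\frac1n\sum_iw(\mu a_i),\qquad K_j(\mu,\nu)=\sum_i\theta_i^2w(\mu a_i)w(\nu a_i),
$$

$$
V_j(\mu,\nu)=m_j(\mu)+m_j(\nu)-\frac1n\sum_iw(\mu a_i)w(\nu a_i),\qquad R_j=\frac{1+K_j}{1-x_j+V_j}.
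$$

These functions are bounded and equicontinuous on $[0,\infty]$ or $[0,\infty]^2$, uniformly in $j$ and $\Sigma\in\mathcal C_\kappa$.

Let $\zeta_j(\mu)=1-x_j+m_j(\mu)$. The map $\mu\mapsto\lambda=\mu\zeta_j(\mu)$ is an increasing bijection of $[0,\infty]$. We write $\hat\phi_{j,\mu}$ for the corresponding ridge fit.

**Lemma 3.1.** *The differences*

$$
1+\sigma_j^{-2}(\hat\phi_{j,\mu}-\phi_j)'\Sigma_{j-1}(\hat\phi_{j,\nu}-\phi_j)-R_j(\mu,\nu),\qquad
\frac{\|y_{(j)}-Y_{j-1}\hat\phi_{j,\mu}\|^2}{n\sigma_j^2}-\zeta_j(\mu)^2R_j(\mu,\mu)
$$

*tend to zero in probability in the supremum norm over $\mu,\nu\in[0,\infty]$. The convergence is uniform in $j\le p$ and $\Sigma\in\mathcal C_\kappa$.*

For $\mu=\nu$, the first formula is the known ridge risk cited in Section 1. The second expresses the consistency of generalized cross-validation (Patil et al., 2021).

The optimized loss of each row lies between zero and the corresponding loss of $S$, which has a uniformly bounded second moment. So Lemma 3.1 and (2.1) give, for $\mathcal A=\mathcal P$ or $\mathcal E_k$ and uniformly on $\mathcal C_\kappa$,

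$$
\frac1nE\Big[\inf_{\mathcal A}KL\Big]=\mathcal R-\frac1n\sum_jg_j+o_n(1).\tag{3.1}
$$

The row gains $g_j$ are nonnegative and bounded. For $\mathcal E_k$,

$$
g_j=\sup_P\Big[-\log\Big\{(1-x_j)\iint R_j\,dP\,dP\Big\}\Big].\tag{3.2}
$$

For $\mathcal E_1$ and $\mathcal P$, the gain is a benefit minus a cost:

$$
g_j=\sup_\mu\{B_j(\mu)-J_j(\mu)\},\qquad J_j(\mu)=\log\{1+K_j(\mu,\mu)\}.\tag{3.3}
$$

For $\mathcal E_1$, the benefit is $B_j(\mu)=\log\{1+V_j(\mu,\mu)/(1-x_j)\}$. For $\mathcal P$, add $\ell\{(1-x_j)^{-2}\}-\ell\{\zeta_j(\mu)^{-2}\}$.

The next lemma connects the rows. Put

$$
\Lambda_j(\mu)=\log|I+\mu A_j|-\log|I+\mu A_{j-1}|,\qquad\psi(t)=\log(1+t)-w(t).
$$

**Lemma 3.2.** *For $0\le\mu<\infty$,*

$$
e^{\Lambda_j(\mu)}=1+\mu/\sigma_j^2+\sum_i\theta_i^2w(\mu a_i),\tag{3.4}
$$

$$
J_j(\mu)=\Lambda_j(\mu)+\log\{1-\mu\Lambda_j'(\mu)\}\le\operatorname{tr}\psi(\mu A_j)-\operatorname{tr}\psi(\mu A_{j-1}).\tag{3.5}
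$$

*Moreover, $\Lambda_j$ is concave, $0\le\mu\Lambda_j'(\mu)\le1$, and*

$$
e^{J_j(\mu)}-1\le K_j(\mu,\nu)\le e^{\Lambda_j(\mu)}-1\qquad(\mu\le\nu).\tag{3.6}
$$

For the examples, take random variables $a_x\in[1,\kappa]$, $0\le x\le\gamma$, such that $\log a_x$ is Lipschitz in $x$ with a nonrandom constant. Define

$$
\Lambda^x(\mu)=E\log(1+\mu a_x),\quad J^x(\mu)=\Lambda^x(\mu)+\log\{1-Ew(\mu a_x)\},\quad m^x(\mu)=\int_0^xEw(\mu a_t)\,dt .
$$

**Lemma 3.3.** *There are matrices $\Sigma\in\mathcal C_\kappa$, one for each $n$, and a set of regular rows whose proportion tends to one, with the following property. Along every sequence of regular rows with $x_j\to x$:*

- *$\Lambda_j\to\Lambda^x$ pointwise;*
- *$J_j\to J^x$ and $m_j\to m^x$ uniformly;*
- *$n^{-1}\sum_i\delta_{a_i}$ converges weakly to $\int_0^x\operatorname{law}(a_t)\,dt$.*

By compactness, if $\limsup g_j\le\bar g(x)$ along all these sequences and $\bar g$ is continuous, then the guaranteed gain is at most $\int_0^\gamma\bar g$.

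### 3.2 The guaranteed gain

The first lemma below supplies distributions of penalties whose total cost can be controlled for every $\Sigma$.

**Lemma 3.4.** *Fix $0<\delta\le1/4$, $0<t_0<1$ and $\bar s>0$. There are measures $\Pi_s$ on $[0,\infty)$, $0\le s\le\bar s$, with mass at most a constant $C_1$ independent of $\kappa$, such that*

$$
F(s,a)=\int\psi(\mu a)\,\Pi_s(d\mu),\qquad Q(s,a)=2(1-\delta)\int_{\mu a\le t_0}\mu a\,\Pi_s(d\mu)
$$

*have the following properties on $[0,\bar s]\times[1,\kappa]$. We have $F(0,a)=0$, the derivative $\partial_s^2F$ is bounded, and*

$$
Q-\partial_sF\ge\delta e^{-2\bar s}\kappa^{-1}H(s,L).
$$

*Here $H\ge0$ increases in $s$, and $\log H(s,L)\sim(1-\delta)^2\sqrt{8sL}$ for each $s>0$.*

The unfavourable matrices have a drifting Pareto spectrum. Let $\xi=\xi_1\xi_2$ with independent factors. Here $\Pr(\xi_1>t)=t^{-\alpha}$ for $t\ge1$, with $0<\alpha<1$, and $\xi_2$ is uniform on $\{1,C_2\}$ for a fixed $C_2\ge1$. Let $b(0)=0$, and let $b'(x)$ be a positive multiple of a fixed negative power of $1-x$. Put

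$$
a_x=\min\{\kappa,e^{b(x)}\xi\},\qquad z=\mu e^{b(x)},\qquad\epsilon_\kappa=\alpha^{-1}(C_2e^{b(\gamma)}/\kappa)^\alpha,
$$

$$
\bar\Lambda(z)=E\log(1+z\xi),\qquad\bar W(z)=Ew(z\xi),\qquad\bar J=\bar\Lambda+\log(1-\bar W).
$$

**Lemma 3.5.** *Suppose that $C_2e^{b(\gamma)}\le\kappa$, and that $\sqrt L\min(\alpha,1-\alpha)$ and $\alpha b'(0)/\sqrt L$ are bounded away from zero. Then:*

(a) *$\bar J$ is nondecreasing, and $\bar W(z)\le\alpha\{\bar\Lambda(z)-\log(1+z)\}$;*

(b) *$J^x(\mu)\ge\bar J(z)-\epsilon_\kappa$;*

(c) *$m^x(\mu)\le(1+o(1))\bar\Lambda(z)/b'(x)$, uniformly in $x$ and $z\le1$.*

**Theorem 3.1.** *For $\mathcal A=\mathcal P$ and $\mathcal A=\mathcal E_1$, as $\kappa\to\infty$,*

$$
\Gamma_\kappa(\mathcal A)=\frac1\kappa\exp\Big\{(1+o(1))\sqrt{8\tau\log\kappa}\Big\}.
$$

*Here $\tau=\{(1-\gamma)^{-2}-1\}/2$ for $\mathcal P$, and $\tau=-\log(1-\gamma)$ for $\mathcal E_1$.*

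*Proof.* Let $\omega(x)=(1-x)^{-3}$ for $\mathcal P$ and $\omega(x)=(1-x)^{-1}$ for $\mathcal E_1$, so that $\tau=\int_0^\gamma\omega$. Fix $0<\delta\le1/4$. There are constants $t_0=t_0(\delta,\gamma)$ and $C_0=C_0(\gamma)$ such that

$$
\frac{2(1-\delta)\omega(x_j)}n\sum_{i:\,\mu a_i\le t_0}\mu a_i\le B_j(\mu)\le\min\{2\omega(x_j)m_j(\mu),C_0\}.\tag{3.7}
$$

For the upper bound, use $V_j(\mu,\mu)\le2m_j(\mu)$ and the fact that $-\frac d{d\zeta}\ell(\zeta^{-2})=2\zeta^{-3}-2\zeta^{-1}$ is nonnegative and decreasing on $(0,1]$. For the lower bound, note that $B_j$ increases in each $w(\mu a_i)$. Replace those with $\mu a_i>t_0$ by zero and expand to first order; the relative error is $O(t_0)$.

*A gain for every matrix.* Apply Lemma 3.4 with $\bar s=\tau+1$, and put $s_j=n^{-1}\sum_{i=j+1}^p\omega(x_i)$. Integrate $g_j\ge B_j-J_j$ against $\Pi_{s_j}$. Since $g_j\ge0$, inequalities (3.5) and (3.7) give

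$$
C_1g_j\ge\frac{\omega(x_j)}n\operatorname{tr}Q(s_j,A_{j-1})+\operatorname{tr}F(s_j,A_{j-1})-\operatorname{tr}F(s_j,A_j).
$$

As $s_{j-1}-s_j=\omega(x_j)/n$, Taylor's formula and Lemma 3.4 yield

$$
C_1g_j\ge\operatorname{tr}F(s_{j-1},A_{j-1})-\operatorname{tr}F(s_j,A_j)+\delta e^{-2\bar s}\kappa^{-1}x_jH(s_j,L)-O(1/n).
$$

The trace terms sum to zero, because $A_0$ is empty and $s_p=0$. Therefore

$$
\kappa\,\Gamma_\kappa(\mathcal A)\ge\frac{\delta e^{-2\bar s}}{C_1}\int_0^\gamma x\,H\Big(\int_x^\gamma\omega,\ L\Big)dx .
$$

Restrict the integral to the interval on which $\int_x^\gamma\omega\ge(1-\delta)\tau$. This gives $\log(\kappa\Gamma_\kappa)\ge\{(1-\delta)^{5/2}+o(1)\}\sqrt{8\tau L}$.

*A matrix with no larger gain.* In Lemmas 3.3 and 3.5, take

$$
\varepsilon=\sqrt{2\tau/L},\qquad\alpha=1-\varepsilon,\qquad b'=(2+\delta)\omega/\varepsilon,\qquad C_2=16e^{2C_0}.
$$

We claim that, for large $\kappa$,

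$$
\bar J(z)\ge\varepsilon\bar\Lambda(z)\quad(z\le1),\qquad\bar J(z)\ge C_0\quad(z\ge1).\tag{3.8}
$$

For $\alpha\ge3/4$ we have $\bar W\le E(z\xi)^{2/3}\le9C_2z^{2/3}$. By Lemma 3.5(a), there is $z_0>0$, independent of $\kappa$, such that

$$
\bar J\ge\bar\Lambda-\bar W-\bar W^2\ge\varepsilon\bar\Lambda+z/2\qquad(z\le z_0).
$$

On $[z_0,1]$, monotonicity gives $\bar J\ge z_0/2$, whereas $\varepsilon\bar\Lambda(1)\to0$. For $z\ge1$, use $z\xi\le1+z\xi\le2z\xi$ and Jensen's inequality for $\xi_1$:

$$
\bar J\ge E\log\xi+\log E\xi^{-1}-\log2\ge\tfrac12\log C_2-\log4=C_0 .
$$

This proves (3.8).

By Lemma 3.5(c), $2\omega(x)m^x(\mu)\le\varepsilon\bar\Lambda(z)$ for $z\le1$. Together with (3.7), (3.8) and Lemma 3.5(b), this gives $\limsup g_j\le\epsilon_\kappa$ on regular rows. Hence

$$
\log(\kappa\Gamma_\kappa)\le\varepsilon L+(2+\delta)\tau/\varepsilon+O(1)=(1+\delta/4)\sqrt{8\tau L}+O(1).
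$$

Let $\delta\to0$ in both bounds. □

Since $\mathcal R_S>\mathcal R_0$, the theorem has a simple consequence for large $\kappa$. Under any tuning, the estimator of CNW has a larger limiting maximal risk on $\mathcal C_\kappa$ than the triangular minimax estimator, which does not shrink the coefficients.

The factor $\exp\sqrt{8\tau L}$ cannot be obtained from one row. Let the variables have equal variances and be independent, except that variables $1$ and $j$ have correlation $(\kappa-1)/(\kappa+1)$. In row $j$ the $a_i$ are equal and $\sum_i\theta_i^2=(\kappa-1)^2/(4\kappa)$. Then (3.2) gives $g_j=O(1/\kappa)$, even for $\mathcal E_\infty$.

## 4 Averages of ridge fits and other spectral filters

In this section, we show that a second fit changes the order of the gain. Put

$$
\omega(x)=\frac1{1-x},\qquad\tau_*=\int_0^\gamma\omega^{2/3}=3\{1-(1-\gamma)^{1/3}\},\qquad v(x)=\frac{L\,\omega(x)^{2/3}}{\tau_*},\qquad\beta=\frac\omega v .
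$$

Then $v$ is increasing, $\beta=O(1/L)$, and

$$
\int_0^\gamma v=L,\qquad\beta^2=\frac{\tau_*^3}{L^3}\,v,\qquad\int_0^\gamma\beta^2=\frac{\tau_*^3}{L^2}.\tag{4.1}
$$

### 4.1 Averages of $k$ fits

Define

$$
c_k=\sup_{0=u_0<u_1<\dots<u_{k-1}}\ \sum_{i=1}^{k-1}\frac{(u_i-u_{i-1})^2}{e^{u_i}-e^{u_{i-1}}},\qquad c_\infty=1.
$$

By the Cauchy–Schwarz inequality and Riemann sums, $c_k\uparrow\int_0^\infty e^{-u}du=1$. Numerically, $c_2\approx0.6476$ and $c_3\approx0.8203$. The same constants occur as the efficiencies of optimally grouped exponential samples (Kulldorff, 1961).

**Theorem 4.1.** *For $2\le k\le\infty$, as $\kappa\to\infty$,*

$$
\Gamma_\kappa(\mathcal E_k)\sim c_k\,\frac{27\{1-(1-\gamma)^{1/3}\}^3}{(\log\kappa)^2}.
$$

*Proof. A gain for every matrix.* It suffices to treat finite $k$. Fix $\delta>0$ and $0=u_0<\dots<u_{k-1}$.

For $j\ge j_0=\lceil n/\sqrt L\rceil$ and $1\le i<k$, put $d_{ji}=nu_i/v(x_j)$. For large $\kappa$ this is less than $j$, so we can define $\mu_{ji}$ by $\operatorname{tr}w(\mu_{ji}A_j)=d_{ji}$. This value attains the minimum in

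$$
\Phi_j(d)=\min_{\mu>0}\{d^{-1}\log|I+\mu A_j|-\log\mu\}
$$

at $d=d_{ji}$. Since $\Phi_j(d)$ decreases in $d$ and $d_{ji}$ decreases in $j$,

$$
\Phi_{j-1}(d_{j-1,i})\le\Phi_{j-1}(d_{ji})\le\Phi_j(d_{ji})-\Lambda_j(\mu_{ji})/d_{ji}\qquad(j>j_0).
$$

We have $\Phi_{j_0}(d_{j_0i})\ge0$ because $A_{j_0}\succeq I$. The choice $\mu=d/(p\kappa)$ gives $\Phi_p(d)\le1+\log(p\kappa/d)$. Consequently

$$
\frac1n\sum_{j>j_0}v(x_j)\Lambda_j(\mu_{ji})\le u_i\{L+O(\log L)\}.\tag{4.2}
$$

We now choose the weights in row $j$. Put $t_0=0$ and $t_i=\Lambda_j(\mu_{ji})+\delta u_i$. Let $e^{\tilde t_i}$ be the value at $u_i$ of the greatest convex minorant of the points $(u_i,e^{t_i})$. Let $h_i$ be the reciprocal of its slope on $(u_{i-1},u_i)$, and put $h_k=0$.

All the slopes are at least $\delta$, so $1/\delta\ge h_1\ge\dots\ge h_k$. Also, $h_i>h_{i+1}$ only if $\tilde t_i=t_i$. Let $P$ give mass $\beta(x_j)(h_i-h_{i+1})$ to $\mu_{ji}$ and the remaining mass to $0$. For large $\kappa$, this is a probability measure on at most $k$ points.

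Write

$$
\Psi(t)=\sum_{i=1}^{k-1}\frac{(u_i-u_{i-1})^2}{e^{t_i}-e^{t_{i-1}}}.
$$

By Lemma 3.2, $\omega m_j(\mu_{ji})=\beta u_i+O(1/n)$. Summation by parts and (3.6) give

$$
\omega\int m_j\,dP=\beta^2\Psi(\tilde t)+O(1/n),\qquad\iint K_j\,dP\,dP\le\beta^2\Psi(\tilde t).
$$

We also have $(1-x_j)R_j\le(1+\omega V_j)^{-1}+K_j$, with $V_j\ge0$ and $V_j(0,\mu)=m_j(\mu)$. Since $P\{0\}=1-O(1/L)$, it follows from (3.2) that

$$
g_j\ge\beta(x_j)^2\Psi(\tilde t)-O(L^{-3})-O(1/n).
$$

On increasing sequences, each summand of $\Psi$ is log-convex, so $\Psi$ is convex. The numbers $q_i=-\partial_i\Psi(u)$ are nonnegative, because successive chords of the exponential function have increasing slopes. As $\tilde t_i\le t_i$,

$$
\Psi(\tilde t)\ge\Psi(u)-\sum_iq_i\{\Lambda_j(\mu_{ji})-(1-\delta)u_i\}.
$$

Sum over $j>j_0$ and use (4.1) and (4.2):

$$
\Gamma_\kappa(\mathcal E_k)\ge\frac{\tau_*^3}{L^2}\Big\{\Psi(u)-\delta\sum_iq_iu_i-o(1)\Big\}.
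$$

Let $\delta\to0$ and take the supremum over $u$.

*A matrix with no larger gain.* Fix $0<\delta<1/4$. In Lemmas 3.3 and 3.5, take $\alpha=L^{-1/2}$, $C_2=1$ and $b'=(1-\delta)v$. Then $\epsilon_\kappa=\sqrt L\,e^{-\delta\sqrt L}$. On regular rows, (3.6) gives

$$
(1-x_j)R_j(\mu,\nu)\ge1-\omega\{m^x(\mu)+m^x(\nu)\}+\frac{e^{J^x(\mu\wedge\nu)}-1}{1+\omega\{m^x(\mu)+m^x(\nu)\}}-o_n(1).\tag{4.3}
$$

Call $\mu$ *low* if $\bar\Lambda(z)\le L^{1/4}$, and *high* otherwise. Since $\bar\Lambda(1)\ge1/\alpha$, a low value has $z\le1$. Put $u(\mu)=(1-2\alpha)\bar\Lambda(z)$ and $\tilde\beta=\beta/(1-2\delta)$. For low values, $\bar W\le\alpha\bar\Lambda\le1/2$, so Lemma 3.5 gives

$$
J^x(\mu)\ge u(\mu)-\epsilon_\kappa,\qquad\omega m^x(\mu)\le\tilde\beta u(\mu)=o(1).
$$

For high values, $J^x\ge L^{1/4}/2$ by monotonicity.

Integrate (4.3) against $P\times P$, dropping the nonnegative fraction on pairs of one low and one high value. If the high values have mass $q$, they reduce the integral by at most

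$$
2\omega q-\frac{(e^{L^{1/4}/2}-1)q^2}{3\omega}\le\frac{3\omega^3}{e^{L^{1/4}/2}-1}=o(L^{-2}).
$$

With $h(s)=P\{\mu\text{ low},\ u(\mu)>s\}$, we obtain

$$
1-(1-x_j)\iint R_j\,dP\,dP\le\int_0^\infty\{2\tilde\beta h(s)-(1-\delta)h(s)^2e^s\}\,ds+o(L^{-2})+o_n(1).
$$

Pointwise maximization bounds the last integral by $\tilde\beta^2/(1-\delta)$. This is the bound needed for $k=\infty$.

For finite $k$, the function $h$ is a step function. If it has at most $k-1$ nonzero steps, maximizing each height gives the bound $c_k\tilde\beta^2/(1-\delta)$. Otherwise all $k$ atoms are low, so $h=1$ on its first step $[0,s_1)$. The integrand is negative there. Deleting that step and replacing $e^s$ by $e^{s-s_1}$ reduces the problem to the preceding case.

By (3.2) and (4.1), $\Gamma_\kappa(\mathcal E_k)\le\{1+O(\delta)+o(1)\}c_k\tau_*^3/L^2$. Let $\delta\to0$. □

### 4.2 General spectral filters

The class $\mathcal F_M$ allows negative weights and nonmonotone filters. These do not improve the leading term.

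**Theorem 4.2.** *As $\kappa\to\infty$,*

$$
\sup_{M<\infty}\Gamma_\kappa(\mathcal F_M)\sim\frac{27\{1-(1-\gamma)^{1/3}\}^3}{(\log\kappa)^2}.
$$

*Proof.* The lower bound follows from Theorem 4.1. For the upper bound, put

$$
b(x)=\sqrt L+(1-2L^{-1/2})\int_0^xv .
$$

Let $U$ be uniform on $[0,1]$. Let $\log a_x$ be $Ub(x)$ or $b(x)+U\sqrt L$, according to an independent fair coin. Then $0\le\log a_x\le L$, and the density of $\log a_x$ is at most $1/(2\sqrt L)$.

Apply Lemma 3.3 and consider regular rows with $x_j\to x$. Pass to a subsequence on which $\sigma_j^2$ and $\sum_i\theta_i^2\delta_{\log a_i}$ converge. Then $K_j$, $V_j$ and $R_j$ have uniform limits $K$, $V$ and $R$.

Let $\vartheta(y)$ be the density of the absolutely continuous part of the limit of $\sum_i\theta_i^2\delta_{\log a_i}$. Let $N(y)\le L^{-1/2}$ be the density of $\int_0^x\operatorname{law}(\log a_t)\,dt$. Put

$$
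\eta(y)=\Pr(\log a_x>y),\qquad u(y)=\int_y^\infty\eta .
$$

Stieltjes inversion in the limit of (3.4), at $\mu=-e^{-y}+i0$, gives

$$
\vartheta(y)=\frac{\sin\pi\eta(y)}\pi\exp\{E\log|1-a_xe^{-y}|\}\ge(1-o(1))\frac{\sin\pi\eta(y)}\pi e^{u(y)}.
$$

The inequality uses $\log|1-e^t|=t_++\log(1-e^{-|t|})$ and the bound on the density.

We first show that, uniformly in $x$,

$$
g:=\int_{N>0}\min\{\omega N,\ \omega^2N^2/\vartheta\}\,dy\le(1+o(1))\beta(x)^2.\tag{4.4}
$$

There are three ranges.

- The range $y\le L^{-2}$ contributes $O(L^{-5/2})$.
- If $y>L^{-2}$ and $\eta\ge L^{-1/8}$, then $1-\eta\ge L^{-3}/2$. Also $u\ge L^{1/4}$, since $u$ decreases and $u=\sqrt L\,\eta^2$ for $y\ge b(x)$. This range contributes $o(L^{-2})$.
- If $0<\eta<L^{-1/8}$, then $\vartheta\ge(1-o(1))\eta e^u$. The density of $\log a_t$ at $y$ is $1/(2\sqrt L)$ when $b(x)-b(t)<2\sqrt L\,\eta$, and zero otherwise. Hence $N\le(1+o(1))\eta/v(x)$. This range contributes at most $(1+o(1))\beta^2\int\eta e^{-u}dy\le(1+o(1))\beta^2$.

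This proves (4.4).

Next put $r=(1-g)\omega(x)$ and

$$
Z(\mu,\nu)=x-V(\mu,\nu)=\int\{1-w(\mu e^y)\}\{1-w(\nu e^y)\}N(y)\,dy .
$$

Let $P$ be a finitely supported signed measure of total mass one, and put $\bar w(y)=\int w(\mu e^y)P(d\mu)$. Then

$$
\iint\{1+K-r(1-Z)\}\,dP\,dP\ge g+\int\{(\vartheta+rN)\bar w^2-2rN\bar w\}\,dy\ge0,
$$

by pointwise minimization and $0<r\le\omega$. By homogeneity and continuity, the kernel $1+K-r(1-Z)$ is positive semidefinite. So is $Z$, and $0\le Z\le x<1$. By the Schur product theorem,

$$
R-r=\{1+K-r(1-Z)\}\sum_{l\ge0}Z^l
$$

is positive semidefinite. Thus $\iint R\,dP\,dP\ge r$ for every such $P$.

It remains to pass from signed averages to filters. With probability tending to one, the spectra of all the $S_j$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, and the vectors $\hat\phi_j(0)$ are uniformly bounded. The functions $t/(t+\lambda)$ span a dense subspace of $C(\mathcal I)$, by uniqueness of the Stieltjes transform. The filters of $\mathcal F_M$ form a compact subset of $C(\mathcal I)$.

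So finitely many fixed linear combinations of ridge fits approximate all these estimators to any prescribed accuracy. Their weights can be made to sum to one by adding a multiple of $\hat\phi_j(\infty)=0$. Lemma 3.1 now shows that, for each $\delta>0$, $\inf_{\mathcal F_M}r_j\ge r-\delta$ with probability tending to one.

Since $\log r_j\ge0$, the limiting expected gain of the row is at most $-\log(1-g)$. This bound does not depend on $M$. Integration, with (4.4) and (4.1), completes the proof. □

### 4.3 How to select the weights

The gains of $\mathcal E_k$ can be attained without an oracle. We use sample splitting, which Lam (2016) applied to the eigenvalues of a covariance estimate.

Enumerate the finitely supported probability measures with at most $k$ atoms, rational locations $\lambda$ and rational weights, beginning with $\delta_0$. Hold out $n_1=\lceil\sqrt n\rceil$ observations, and compute the first $n$ averaged fits from the rest. In each row, select the fit with the smallest mean squared error on the held-out observations, and take this error as $\hat\sigma_j^2$. Call the result $\tilde\Sigma_k$. It does not use $\kappa$.

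**Proposition 4.1.** *For $1\le k\le\infty$ and each fixed $\kappa$, uniformly on $\mathcal C_\kappa$,*

$$
n^{-1}E\,KL(\Sigma,\tilde\Sigma_k)\le n^{-1}E\big[\inf\nolimits_{\mathcal E_k}KL\big]+o_n(1).
$$

*Proof.* Let $r_{ji}$ be the value of $r_j$ for candidate $i$. Given the training data, its held-out error is $\sigma_j^2r_{ji}X_i$, where $n_1X_i\sim\chi^2_{n_1}$. The loss of row $j$ is therefore at most

$$
\min_i\log r_{ji}+\max_iX_i^{-1}-1+\log\max_iX_i .
$$

Eighth moments show that the expectation of the terms involving $X_i$ is $O(n^{1/8}n_1^{-1/2})$, which tends to zero. Removing $n_1$ observations changes $R_j$ by $o_n(1)$. By equicontinuity, the first $n$ candidates approximate the supremum in (3.2) uniformly. Now argue as for (3.1). □

## 5 An example

Let $\Sigma$ be the covariance matrix of $y_j=\varepsilon_j-\rho\varepsilon_{j-1}$, with independent standard normal innovations and $0<\rho<1$. Here we consider the limiting gain at this one sequence of matrices, and then let $\rho\uparrow1$.

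**Proposition 5.1.**

(a) *The gain of $\mathcal E_1$ tends to zero if $\gamma\le2/5$. If $\gamma>2/5$, the gains of $\mathcal E_1$ and $\mathcal P$ stay bounded away from zero.*

(b) *With the parameter $\lambda_*$ of CNW, the gain is at most $O(1-\rho)$ for every $\gamma<1$, with either choice of variances.*

(c) *The gain of $\mathcal E_2$ is at least $\gamma^3/3$ for every $\rho$.*

*Proof.* The proof of Lemma 3.3 applies to one Toeplitz block, with $a_x=a=|1-\rho e^{it}|^{-2}$ and $t$ uniform on $[-\pi,\pi]$. Put $s=\sqrt{\mu/(\mu+4)}$. As $\rho\uparrow1$, elementary integration gives

$$
e^{\Lambda^x}\to\frac{1+s}{1-s},\qquad m^x\to xs,\qquad e^{J^x}\to1+s,\qquad V(\mu,\mu)=(\mu m^x)'\to\frac x2(3s-s^3).
$$

The last three limits are uniform in $\mu$, since the functions are monotone and the limits are continuous on $[0,\infty]$. Hence

$$
(1-x)R(\mu,\mu)\to\frac{1+s}{1+\frac x{2(1-x)}(3s-s^3)}.
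$$

This is at least one for all $s\in[0,1]$ exactly when $x\le2/5$. The benefit $B_j$ for $\mathcal P$ is at least that for $\mathcal E_1$, so (a) follows.

In our scaling, the parameter of CNW is $\lambda=n^{-1}\operatorname{tr}A_{j-1}/\sum_i\theta_i^2a_i^2$. The numerator tends to $x/(1-\rho^2)$. The denominator is at least $J_j(\mu)/\mu^2$ for every $\mu>0$. Letting $n\to\infty$ and then $\mu\to0$, its lower limit is at least $\operatorname{Var}(a)/2=\rho^2/(1-\rho^2)^3$. The value of $\mu$ corresponding to $\lambda$ is therefore $O((1-\rho)^2)$ in the limit, and $m_j(\mu)\le\mu n^{-1}\operatorname{tr}A_{j-1}=O(1-\rho)$. Now (3.7) proves (b).

For (c), take $P=(1-x_j)\delta_0+x_j\delta_\infty$. Since $\sum_i\theta_i^2\le\rho^2$, we have $(1-x_j)\iint R_j\,dP\,dP\le1-x_j^2$. □

For $\gamma>2/5$, the large-sample parameter $\lambda_*$ thus obtains at most a vanishing fraction of the gain available to ridge.

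## 6 Discussion

Without covariance structure, better tuning of the ridge Cholesky estimator cannot guarantee a gain beyond $\kappa^{-1+o(1)}$. A ridge penalty that affects many directions shrinks some of them almost completely, and the Pareto spectrum makes this costly at nearly every scale. Averaging with least squares controls separately how many directions are shrunk and how strongly. In Theorem 4.1, about $n/\log\kappa$ directions are shrunk by a proportion of order $1/\log\kappa$.

The results concern normal data, a fixed order of the variables, and the limits $n\to\infty$ and then $\kappa\to\infty$. They do not bound estimators outside the classes of Section 2.2, such as the lasso or the nonlinear shrinkage of Ledoit and Wolf (2018). The case $\gamma\ge1$ and the next term in the exponent of Theorem 3.1 are not settled here.

## Appendix

### A.1 Proof of Lemma 3.1

We use the following case of Theorem 1 of Rubio and Mestre (2011). Suppose that $j/n$ has a positive limit, $\|\Sigma_j\|\le1$, and $\Theta$ is nonrandom with bounded trace norm. For fixed $\lambda>0$ and $G_\lambda=(S_j+\lambda I)^{-1}$,

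$$
\operatorname{tr}\Theta\{G_\lambda-(\zeta\Sigma_j+\lambda I)^{-1}\}\xrightarrow{p}0,\tag{A.1}
$$

where $\zeta\in(0,1)$ solves $1-\zeta=n^{-1}\operatorname{tr}\zeta\Sigma_j(\zeta\Sigma_j+\lambda I)^{-1}$.

If $j/n\to0$, the same conclusion follows from $\|S_j-\Sigma_j\|\to0$ in probability. A subsequence argument makes (A.1) uniform in $j$ and $\Sigma$. By interlacing, $\zeta$ may be replaced by $\zeta_j(\mu)$, with error $O(1/n)$.

Fix distinct $\lambda,\tilde\lambda\in(0,\infty)$, corresponding to $\mu,\nu$ and to $\zeta,\tilde\zeta$. Let $e$ be the last coordinate vector and $q_\lambda=e'G_\lambda e$. Then $t_\lambda=(-\hat\phi_j(\lambda)',1)'$ equals $G_\lambda e/q_\lambda$. The resolvent identity gives

$$
t_\lambda'S_jt_{\tilde\lambda}=\frac{\lambda q_\lambda-\tilde\lambda q_{\tilde\lambda}}{(\lambda-\tilde\lambda)q_\lambda q_{\tilde\lambda}}.
$$

The same expression with $\Sigma_j,\mu,\nu$ in place of $S_j,\lambda,\tilde\lambda$ equals $\sigma_j^2\{1+K_j(\mu,\nu)\}$. Direct calculation also gives $(\lambda-\tilde\lambda)/(\mu-\nu)=1-x_j+V_j(\mu,\nu)$. So (A.1), with $\Theta=ee'$, yields

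$$
t_\lambda'S_jt_{\tilde\lambda}=\sigma_j^2\zeta\tilde\zeta R_j(\mu,\nu)+o_p(1).\tag{A.2}
$$

Let $y$ be the first $j$ coordinates of the first observation, and put $G_\lambda^-=(S_j-yy'/n+\lambda I)^{-1}$. Then

$$
G_\lambda y=\frac{G_\lambda^-y}{1+y'G_\lambda^-y/n},\qquad E\|(G_\lambda-G_\lambda^-)e\|^2=O(1/n).
$$

The denominator is at least one. It equals $1/\zeta+o_p(1)$, by (A.1) with $\Theta=\Sigma_j/n$. Exchangeability of the observations therefore gives

$$
E[e'G_\lambda S_jG_{\tilde\lambda}e]=E[e'G_\lambda y\,y'G_{\tilde\lambda}e]=\zeta\tilde\zeta\,E[e'G_\lambda\Sigma_jG_{\tilde\lambda}e]+o_n(1).
$$

The first and last quadratic forms are $O(n^{-1/2})$-Lipschitz in $Y_j$, because $\|G_\lambda Y_j'\|\le\sqrt{n/\lambda}$. By the Gaussian Poincaré inequality, their variances tend to zero. With (A.2), this shows that $t_\lambda'\Sigma_jt_{\tilde\lambda}=\sigma_j^2R_j(\mu,\nu)+o_p(1)$.

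With probability tending to one, the spectrum of $S$ lies in $[(1-\sqrt\gamma)^2/(2\kappa),5]$. On this event, $t_\lambda$ is uniformly bounded and Lipschitz in $\lambda/(1+\lambda)$. The deterministic terms are also equicontinuous in this variable, since $1-x_j\le d\lambda/d\mu\le1$. A finite grid extends both approximations to all of $[0,\infty]^2$, including the diagonal. □

### A.2 Proof of Lemma 3.2

The last Schur complement of $\Sigma_j+\mu I$ is

$$
\sigma_j^2+\mu+\mu\,\phi_j'\Sigma_{j-1}(\Sigma_{j-1}+\mu I)^{-1}\phi_j .
$$

Division by $\sigma_j^2$ gives (3.4). In particular, $\Lambda_j$ is increasing and concave.

Apply $1-\mu\,d/d\mu$ to (3.4) and use $w(t)-tw'(t)=w(t)^2$. The result is $e^{\Lambda_j}(1-\mu\Lambda_j')=1+K_j(\mu,\mu)$. This proves $\mu\Lambda_j'<1$ and the equality in (3.5). The inequality follows from $\log(1-t)\le-t$ and $\mu\Lambda_j'=\operatorname{tr}w(\mu A_j)-\operatorname{tr}w(\mu A_{j-1})$. Finally, (3.6) follows from $w(\mu a)\le w(\nu a)\le1$. □

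### A.3 Proof of Lemma 3.3

Choose an even function $f_x:[-\pi,\pi]\to[\kappa^{-1},1]$ such that $1/f_x$ has the law of $a_x$ at a uniform frequency. Its $r\times r$ Toeplitz matrices $T_r(f_x)$ have spectra in $[\kappa^{-1},1]$.

For a symbol $f$ bounded above and away from zero, Szegő's theorem (Grenander and Szegő, 1958) states that

$$
\frac{|T_r(f)|}{|T_{r-1}(f)|}\to\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log f\Big\}.
$$

Apply this to $f_x+\mu$ and to $f_x$. The function $\Lambda_r$ of the Toeplitz matrix then tends to $\Lambda^x$. By monotonicity, the convergence is locally uniform.

Let $\Sigma$ have $N$ diagonal blocks of sizes $p/N+O(1)$, with symbol $f_{\gamma l/N}$ in block $l$. The function $\Lambda_j$ depends only on the block containing $j$. Choose $r_N$ so that, after the first $r_N$ rows of every block, the error in the preceding convergence is at most $1/N$ on $[0,N]$. Let $N\to\infty$ so slowly that $Nr_N/n\to0$, and call these later rows regular.

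Since $\log a_x$ is Lipschitz in $x$, we have $\Lambda_j\to\Lambda^x$ along regular rows. Since $0\le\Lambda_i(\mu)\le\log(1+\mu\kappa)$ by interlacing, we also have $n^{-1}\sum_{i<j}\Lambda_i\to\int_0^x\Lambda^t\,dt$.

These functions are concave, so their derivatives converge on $(0,\infty)$. By (3.5) and $nm_j=\sum_{i<j}\mu\Lambda_i'$, we obtain pointwise convergence of $J_j$ and $m_j$. Equicontinuity makes it uniform. Convergence of $m_j$ gives the weak convergence, by uniqueness of the Stieltjes transform. □

### A.4 Proof of Lemma 3.4

Put $c=2(1-\delta)^4$ and, for $u\ge0$,

$$
H(s,u)=\sum_{r\ge0}\frac{(cs)^{r+1}u^r}{(r+1)!\,r!},\qquad h(s,u)=\partial_uH(s,u).
$$

Then $H(s,0)=cs$, $h(0,u)=0$, $\partial_sh=cH$ and $0\le h\le csH$.

Regard the terms of $H$, after normalization, as probabilities for $r$. The mean of $r(r+1)$ is $csu$, so the mean of $r$ is at most $\sqrt{csu}$. Hence

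$$
0\le\partial_u\log H\le\sqrt{cs/u},\qquad H(s,u)\le cs\,e^{2\sqrt{csu}}.\tag{A.3}
$$

Stirling's formula for the term with $r=\lfloor\sqrt{csL}\rfloor$ gives the matching lower bound. Thus $\log H(s,L)\sim2\sqrt{csL}=(1-\delta)^2\sqrt{8sL}$.

The measure $\Pi_s$ has two parts, whose contributions are denoted by $F_1,Q_1$ and $F_2,Q_2$. Write $a=\kappa e^{-y}$ with $0\le y\le L$.

The first part is the image of $h(s,u)e^{-u}du$, $u>0$, under $\mu=e^u/\kappa$. By (A.3), its mass is bounded independently of $\kappa$. We have

$$
e^y\partial_sF_1\le c\int_{-\infty}^\infty\psi(e^t)e^{-t}H(s,y+t_+)\,dt.\tag{A.4}
$$

The function $\psi(e^t)e^{-t}$ is a probability density, because $\psi(z)/z^2$ is the derivative of $-\log(1+z)/z$. Its right tail is $O(te^{-t})$. Also, for $y\ge-\log t_0$,

$$
e^yQ_1=2(1-\delta)\{H(s,y+\log t_0)-cs\}.
$$

By (A.3) and dominated convergence, there is $y_0$, independent of $\kappa$ and of $s\le\bar s$, such that

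$$
e^y\partial_sF_1\le c(1+\delta)H(s,y),\qquad e^yQ_1\ge2(1-\delta)^2H(s,y)-4s\qquad(y\ge y_0).
$$

For $y\le y_0$, both $H(s,y)$ and the right side of (A.4) are $O(s)$. Since $2(1-\delta)^2-c(1+\delta)\ge\delta$, there is $C_3$, independent of $\kappa$, such that

$$
e^y(Q_1-\partial_sF_1)\ge\delta H(s,y)-C_3s\qquad(y\ge0).
$$

The second part is an atom of mass $C_3/\eta$ at $\mu=\eta s/\kappa$, where $\eta=\min(1/2,t_0/\bar s)$. As $\psi'(t)\le t$,

$$
e^y(Q_2-\partial_sF_2)\ge C_3s\{2(1-\delta)-\eta\}\ge C_3s .
$$

Adding the two parts gives $Q-\partial_sF\ge\delta e^{-y}H(s,y)$. By (A.3),

$$
\log\frac{H(s,L)}{H(s,y)}\le2\sqrt{cs(L-y)}\le2\bar s+L-y,
$$

which proves the stated inequality. The identity $F(0,a)=0$ is immediate. The boundedness of $\partial_s^2F$ follows from the power series and the boundedness of $\psi''$. □

### A.5 Proof of Lemma 3.5

We have

$$
E\log(1+z\xi_1)=\alpha z^\alpha\int_z^\infty\log(1+t)\,t^{-1-\alpha}dt .
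$$

Differentiation gives $\bar W=z\bar\Lambda'=\alpha\{\bar\Lambda-E\log(1+z\xi_2)\}$. Also $z\bar J'=\operatorname{Var}\{w(z\xi)\}/(1-\bar W)\ge0$. This proves (a).

Truncation at $\kappa$ decreases $\bar W$. It decreases $\bar\Lambda$ by at most $E\log_+(e^{b(\gamma)}\xi/\kappa)\le\epsilon_\kappa$. This proves (b).

By the first display, $\bar\Lambda(z)/z^\alpha$ is decreasing and at most $C_2\pi/\sin\pi\alpha=O(\sqrt L)$. Its value at $z=1$ is at least $\log2$. Therefore

$$
\bar\Lambda(ze^{-u})\le O(\sqrt L)\,e^{-\alpha u}\bar\Lambda(z)\qquad(z\le1,\ u\ge0).\tag{A.5}
$$

Now

$$
m^x(\mu)\le\int_0^x\frac1{b'(t)}\,\frac d{dt}\bar\Lambda(ze^{b(t)-b(x)})\,dt .
$$

For $t\ge x-L^{-1/4}$ we have $b'(t)=(1+o(1))b'(x)$. This part is at most $(1+o(1))\bar\Lambda(z)/b'(x)$.

The remaining part is at most $\bar\Lambda(ze^{-b'(0)L^{-1/4}})/b'(0)$. This is $o(\bar\Lambda(z)/b'(x))$ by (A.5), because $\alpha b'(0)/\sqrt L$ is bounded away from zero and $b'(x)/b'(0)$ is bounded. This proves (c). □
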